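# How Many Experiments Make Linear Dynamics Robustly Identifiable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments are planned before the system under study is known, so a design should also identify the systems near the one it was made for. Rank conditions give the least number $r$ of initial states that identify a linear system, but not how far a design remains valid. We compare the fixed-experiment PBH margin of Ulusarslan, Kilbertus and Schneider with the distance $\delta_r$ to the systems that need more than $r$ initial states. With $r$ initial states, even the best margin can be smaller than $\delta_r$ by a factor exponential in the state dimension $n$. With $r+1$ Gaussian initial states, the loss is $O((nr)^{3/2})$ for every system, and the exponent of $n$ is optimal for designs that ignore the system. Finally, any fixed fraction of $\delta_r$ is attained by $O(r\log(2+\|A\|/\delta_r))$ designed initial states, in every dimension. This order is optimal.

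## 1 Introduction

An experimenter usually has an approximate model and must choose initial states that will reveal the true one. Suppose that every plausible system can be identified from some single initial state. It is tempting to conclude that one initial state works for all of them, at least if the model is moderately accurate.

Ulusarslan, Kilbertus and Schneider [1] provide the objects needed to test this conclusion. They prove that an informative experiment determines a linear time-invariant (LTI) system precisely on its *visible subspace*. They also introduce a Popov–Belevitch–Hautus (PBH) margin, which measures how much the system can be perturbed, with the initial state held fixed, before identifiability is lost. Their analysis evaluates a given experiment. We ask how large the margin can be made, and how many experiments that takes.

Suppose that each system within distance $\delta_r$ of the model is identifiable from $r$ initial states of its own. We show that (i) the conclusion above is false, since every design with $r$ initial states can have an exponentially smaller margin; (ii) one more experiment reduces the loss to a polynomial, with no knowledge of the system; and (iii) a constant loss requires a logarithmic factor more experiments in the worst case, and this many always suffice. The positive results assume no controllability, stability, diagonalizability or eigenvalue separation.

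## 2 Problem Statement

**Problem Setting.** Consider
$$\dot x=Ax+Bu,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},$$
with exact state measurements. A *design* is a matrix $X=[x_1\ \cdots\ x_N]\in\mathbb R^{n\times N}$ of initial states. Each experiment uses an input that is persistently exciting of order $n+1$. By [1, Lemma 3.5 and Theorem 3.7], the design identifies $(A,B)$ exactly when the visible subspaces $V(x_i)=\operatorname{span}\{A^k[x_i\ B]:k\ge0\}$ together span $\mathbb R^n$.

For $z\in\mathbb C$, put
$$T_z=[\,zI-A\ \ B\,]^\top ,\qquad\text{so that}\qquad T_z-T_\zeta=(z-\zeta)\iota,$$
where $\iota:\mathbb C^n\to\mathbb C^{n+m}$ is the coordinate inclusion. By the PBH test [2], the design *fails* exactly when $T_zw=0$ and $X^\top w=0$ for some $z$ and some $w\ne0$. We use this definition of failure for complex pairs too.

A generic $X$ with enough columns is injective on each of the finitely many nonzero kernels. Hence the least number of experiments that identify the system is $\max_z\dim\ker T_z$.

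Norms are Euclidean or spectral unless marked otherwise, and singular values are in decreasing order. The letters $c,C$ in bounds denote positive absolute constants.

**Definition 2.1 (Margins).** For $1\le r<n$, let
$$d(X)=\min\{\|T_zw\|:\ z\in\mathbb C,\ w\in\mathbb C^n,\ \|w\|=1,\ X^\top w=0\},$$
$$D_N=\sup_{X\in\mathbb R^{n\times N}}d(X),\qquad\qquad \delta_r=\min_{z\in\mathbb C}\sigma_{n-r}(T_z).$$
We set $d(X)=\infty$ if $X$ has rank $n$.

For $N=1$, $d(X)$ is the margin derived in the appendix of [1]. The main text of [1] restricts $z$ to the spectrum of $A$. That can only increase the minimum, so our lower bounds on $d$ cover both versions.

By the Eckart–Young theorem, $d(X)$ is the distance from $[A\ B]$ to the complex pairs on which $X$ fails. Likewise, $\delta_r$ is the distance to the pairs that need more than $r$ experiments [4, 5]. Within radius $\delta_r$, *each system has a design* of size $r$. Within radius $D_N$, *one design of size $N$ serves every system*.

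**Objective.** Clearly $D_r\le\delta_r$, and the two are positive simultaneously. We want to know how large $N$ must be for $D_N$ to be comparable to $\delta_r$. Throughout, $\delta_r>0$.

## 3 Theoretical Analysis

We treat $r$ experiments, then $r+1$, and then the number needed for a constant loss. Section 4 describes the extremal systems, and Appendix A contains all proofs.

**The Minimal Number of Experiments.** An exact rank test involves finitely many eigenvectors. The margin involves all approximate eigenvectors, and for a nonnormal matrix these can form a holomorphic family. Pairing the family with $r$ initial states gives a determinant. Either this determinant has a zero, or the minimum modulus principle keeps it from growing along with the family. Both cases give a small margin.

**Theorem 3.1 (Minimal designs are fragile).** *For all integers $r,p\ge1$ and all $0<\alpha<1$, there is a system with $n=2pr$, $\|A\|\le1$ and $B=0$ such that*
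$$\delta_r\ge\frac{\alpha}{2p},\qquad D_r\le3\alpha^{p/2}.$$

For fixed $r$ and $\alpha$, the ratio $\delta_r/D_r$ grows exponentially in $n$. Taking $p=3$ and $\alpha\to0$ shows that no function of the dimension bounds it.

**One More Experiment.** With $r+1$ initial states, a design with a small margin lies close to a random complex hypersurface of low degree. Real Gaussian designs rarely do so.

**Lemma 3.2 (Distance to complex zeros).** *Let $P$ be a nonzero homogeneous polynomial of degree $\ell$ on $\mathbb C^k$, and let $g$ be standard Gaussian in $\mathbb R^k$. For $\eta>0$,*
$$\Pr\big[\operatorname{dist}(g,\{P=0\})\le\eta\big]\le5\ell\eta .$$

**Theorem 3.3 (One extra experiment).**

**(i) Guarantee.** *Let $X\in\mathbb R^{n\times(r+1)}$ have independent standard Gaussian entries. For every system and every $\varepsilon>0$,*
$$\Pr[d(X)\le\varepsilon\delta_r]\le40\,\big(n(r+1)\big)^{3/2}\varepsilon .$$

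**(ii) Optimality.** *Let $n=5k\ge10$ and $\varepsilon>0$. For every probability distribution of $X\in\mathbb R^{n\times2}$, some system with $\delta_1>0$ satisfies*
$$\Pr[d(X)\le\varepsilon\delta_1]\ge c\min(1,n^{3/2}\varepsilon).$$

In particular, $\delta_r/D_{r+1}\le40(n(r+1))^{3/2}$, whatever the norms of $A$ and $B$.

**From Polynomial to Constant Loss.** To remove the dimension, we adapt the covariance of the initial states to the system. It must be large on all approximate eigenvectors, yet place little weight on directions that a small perturbation could mix into them. Its existence follows by duality from a trace inequality. Integrals below are with respect to area.

**Lemma 3.4 (Trace inequality).** *Let $Z=\operatorname{diag}(z_1,\dots,z_q)$ have entries in a half-open square $S\subset\mathbb C$. Let $\Gamma$ be Hermitian, and let $\lambda:\bar S\to(0,\infty)$ be continuous. Suppose that $\Gamma-\lambda(\zeta)|Z-\zeta|^2$ has at most $r$ positive eigenvalues for each $\zeta\in\bar S$. Then*
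$$\operatorname{tr}\Gamma\le r\max\{\lambda_{\max}(\Gamma),0\}+120\,r\int_S\lambda .$$

From now on, $L=\log(2+\|A\|/\delta_r)$.

**Lemma 3.5 (Adapted covariance).** *Let $\delta_r=1$, $0<\theta<1$ and $G_z=(I+T_z^*T_z)^{-1}$. There is a real matrix $\Sigma\succeq0$ such that*

- *$w^*\Sigma w\ge1$ whenever $\|w\|=1$ and $\|T_zw\|\le\theta$ for some $z$;*
- *$\operatorname{tr}(\Sigma G_z)\le CrL/(1-\theta)^2$ whenever $|z|\le\|A\|+1$.*

Drawing initial states from $\mathcal N(0,\Sigma)$ gives our main result.

**Theorem 3.6 (Number of experiments for a given margin).** *Let $0<\theta<1$.*

**(i) Sufficiency.** *Every system satisfies $D_N\ge\theta\delta_r$ as soon as*
$$N\ge C\,\frac{r+L+\theta^2rL}{(1-\theta)^2}.$$

**(ii) Necessity.** *For all $r\ge1$ and $\kappa\ge100$, there is a system with $A$ normal, $B=0$ and $\|A\|/\delta_r\le\kappa$, for which $D_N\ge\theta\delta_r$ implies*
$$N\ge\frac{\theta^2r\log\kappa}{400}.$$

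For fixed $\theta$, the worst-case number of experiments is therefore $\Theta(r\log\kappa)$. The dependence on $\theta$ is also sharp when $\theta\le1/2$ and $\theta^2\min(r,\log\kappa)\ge1$.

## 4 Examples

For weights $0<a_1\le\dots\le a_{k-1}$, let $J=J(a_1,\dots,a_{k-1})$ be the $k\times k$ matrix with these weights on its superdiagonal and zeros elsewhere.

**Lemma 4.1 (Weighted shifts).** *For every $z\in\mathbb C$, $\ \sigma_{k-1}(zI-J)\ge a_1/k$.*

### 4.1 A chain with two speeds

Let $J$ have $p$ weights equal to $\alpha$, followed by $p-1$ weights equal to $1$. The system $A^\top=J\otimes I_r$, $B=0$ proves Theorem 3.1. For $r=1$ and $\alpha=1/4$ it has $\delta_1\ge1/(4n)$, and it displays all three regimes:

| Design | Margin |
|---|---|
| Any single initial state | at most $3\cdot2^{-n/2}$ |
| Two Gaussian initial states | at least $cn^{-5/2}$, with probability at least $1/2$ |
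| $C\log n$ designed initial states | at least $1/(8n)$ |

### 4.2 Separated blocks

For $M\ge3$, let $A^\top$ be the direct sum of the $k$ blocks $3jM\,I_3+J(1,M)$, $1\le j\le k$, and $k$ copies of the $2\times2$ block $J(M^3)$. Let $B^\top$ select the last $2k$ coordinates. These systems prove Theorem 3.3(ii).

### 4.3 A lattice of oscillators

Let $\ell\ge2$ be a power of two. Take the $\ell\times\ell$ grid of unit spacing in $\mathbb C$, centered at $0$ and parallel to the axes. It is the spectrum of a real normal matrix $A$. With $B=0$, this system proves Theorem 3.6(ii).

## 5 Related Work

The closest work is [1], which builds on single-trajectory identifiability for autonomous systems [6, 7]. Counting experiments or inputs by geometric multiplicity is classical [2, 3], and Yu et al. [8] treat several trajectories of an uncontrollable system. Sontag's counts of $r+1$ and $2r+1$ experiments [9, 10] concern exact distinguishability, with $r$ the number of parameters. To our knowledge, $D_N$ has not previously been compared quantitatively with $\delta_r$.

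Recent work on robust design studies other resources. Shakouri et al. [11] seek inputs that work for all initial states and all systems in a prior set. For an open prior, this requires every system to be controllable. Peregudin and Dinh [12] study experiment duration for controllable plants started at zero. Trélat and Zuazua [13] optimize actuators through Gramians. Random starting vectors have been analyzed for random $A$ [14] and for symmetric $A$ with eigenvalue gaps [15]. Theorems 3.3(i) and 3.6(i) hold for every system.

Several ideas in the proofs come from elsewhere. Holomorphic families of eigenvectors are the subject of Cowen and Douglas [16]. The role of one extra generator over a curve is familiar from the Forster–Swan theorem [17]. Lemma 3.2 is related to tube estimates for real varieties [18], and random compression of pencils is used in eigenvalue computations [19]. The stopping rule for Lemma 3.4 is modeled on Cuculescu's construction [20]. We use Gordon's escape theorem [21] and Chow forms [22] as stated in the appendix.

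## 6 Discussion

The rank count $r$ can be a poor guide to planning experiments. One additional random experiment removes a loss that no choice of $r$ initial states can avoid, and logarithmic oversampling recovers any fixed fraction of $\delta_r$.

Our distances allow complex perturbations, as the PBH formula does. The lower bounds on the margin therefore also protect against real perturbations, and the exponential gap persists for them (see the remark after the proof of Theorem 3.1). The margin concerns uniqueness from exact data. A large margin need not give a small sample complexity under noise [23]. We do not determine the optimal loss for $r+1$ *designed* experiments, since Theorem 3.3(ii) covers only designs that ignore the system.

## A Proofs

### Proof (Lemma 4.1): Weighted shifts

Let $i$ be the least index with $a_i\ge|z|$, or $i=k$ if there is none. Take $w$ with $w_i=0$ and put $\rho=(zI-J)w$, so that $\rho_j=zw_j-a_jw_{j+1}$ for $j<k$. Then
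$$|w_{j+1}|\le|w_j|+|\rho_j|/a_1\quad(i\le j<k),\qquad |w_j|\le|w_{j+1}|+|\rho_j|/a_1\quad(j<i).$$
Hence $\|w\|_\infty\le\|\rho\|_1/a_1$. Thus $\|w\|\le k\|\rho\|/a_1$ on a hyperplane, and the min–max principle gives the claim. ∎

### Proof (Theorem 3.1): Minimal designs are fragile

Use the system of §4.1. Lemma 4.1 gives $\delta_r\ge\alpha/(2p)$. The vector $v(z)$ with entries $z^{j-1}/(a_1\cdots a_{j-1})$, $1\le j\le2p$, satisfies
$$\|(zI-J)v(z)\|=|z|^{2p}\alpha^{-p},\qquad\|v(z)\|^2\ge1+|z/\alpha|^{2p}.\tag{1}$$

Let $X$ have $r$ columns. The margin depends only on their span and increases with it, so we may take them orthonormal. Define the $r\times r$ polynomial matrix $\Phi$ by $\Phi(z)y=X^\top(v(z)\otimes y)$.

If $\det\Phi(z)=0$ for some $|z|\le\sqrt\alpha$, then (1) gives $d(X)\le|z|^p\le\alpha^{p/2}$.

Otherwise, the minimum modulus principle gives a point with $|z|=\sqrt\alpha$ and $|\det\Phi(z)|\le|\det\Phi(0)|\le1$. Choose a unit vector $y$ with $\|\Phi(z)y\|\le1$. Put $u=v(z)\otimes y$ and $w=u-XX^\top u$. Then $X^\top w=0$ and $\|w\|^2\ge\|u\|^2-1\ge\alpha^{-p}$. Since $\|T_zu\|=1$ and $\|T_z\|\le2$, we have $\|T_zw\|\le3$. Thus $d(X)\le3\alpha^{p/2}$. ∎

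**Remark (Real perturbations).** If $\|A\|\le1$ and $d=d(X)\le1$, then $X$ fails on a real pair within distance $5\sqrt d$.

Indeed, let $(z,w)$ attain $d$, so $|z|\le2$. Choose the phase so that $w=a+ib$ with $a\perp b$ real and $\|a\|\ge\|b\|$. If $\|b\|\le\sqrt d$, then $\|T_{\operatorname{Re}z}\,a\|\le3\sqrt d$, and a real rank-one perturbation of norm at most $3\sqrt{2d}$ suffices. Otherwise, take the real perturbation that sends $a,b$ to $-\operatorname{Re}T_zw,\,-\operatorname{Im}T_zw$ and vanishes on their orthogonal complement. Its norm is at most $d/\|b\|\le\sqrt d$.

### Proof (Lemma 3.2): Distance to complex zeros

The function $f=\log|P|$ is plurisubharmonic, and it is integrable for nondegenerate Gaussian measures on $\mathbb R^k$ and $\mathbb C^k$. Let $y=g_1+ig_2$, where $g_1,g_2$ are independent copies of $g$. For $\tau>0$, put $f_\tau(x)=\mathbb E f(x+\tau y)$.

**1. Smoothing changes the mean little.** The vector $g+\tau y$ has the law of $ag+i\tau g'$, where $a=\sqrt{1+\tau^2}$ and $g'$ is an independent copy of $g$. With $h=(g-ig')/2$,
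$$g=h+\bar h,\qquad ag+i\tau g'=(a-\tau)h+(a+\tau)\bar h .$$
The law of $h$ is invariant under $h\mapsto e^{i\phi}h$. Factor the almost surely nonzero binary form
$$P(sh+t\bar h)=\prod_{j=1}^\ell(\beta_js+\gamma_jt).$$
By Jensen's formula, the averages over $\phi$ of $f$ at the two vectors above are, respectively,
$$\sum_j\log\max(|\beta_j|,|\gamma_j|)\qquad\text{and}\qquad\sum_j\log\max\big((a-\tau)|\beta_j|,(a+\tau)|\gamma_j|\big).$$
Therefore $\mathbb E[f_\tau(g)-f(g)]\le\ell\log(a+\tau)\le\ell\tau$.

**2. Smoothing increases $f$ near a zero.** Circular symmetry of $y$ gives $f_\tau\ge f$ everywhere. Suppose that $P(x)\ne0$ and $P(x+t_0v)=0$, where $\|v\|=1$ and $0<t_0\le\eta$. Write $y=\xi v+y^\perp$ orthogonally. The two parts are independent and circularly symmetric. Plurisubharmonicity, followed by Jensen's formula, gives
$$f_\tau(x)\ge\mathbb Ef(x+\tau\xi v)\ge f(x)+\mathbb E\log_+(\tau|\xi|/\eta).$$
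For $\tau=e\eta$, the last expectation is at least $\Pr[|\xi|\ge1]=e^{-1/2}$. Markov's inequality and Step 1 bound the required probability by $e^{3/2}\ell\eta\le5\ell\eta$. ∎

### Proof (Theorem 3.3(i)): Guarantee

Rescale so that $\delta_r=1$, and put $N=r+1$. We may assume $N<n$ and $\varepsilon\le1/4$. Let $F\in\mathbb C^{(n-r)\times(n+m)}$ be standard complex Gaussian, independent of $X$. Call $z$ *regular* if $FT_z$ has rank $n-r$. Almost surely, all but finitely many $z$ are regular.

Put $\eta=\varepsilon\sqrt{2nN/(1-\varepsilon^2)}$. Let $E$ be the event that $\|X^\top w'\|\le\eta\|w'\|$ for some regular $z$ and some nonzero $w'\in\ker FT_z$. We estimate $\Pr[E]$ in two ways.

**1. Fixing $F$.** Let $\mathcal Y_0\subset\mathbb P^{n-1}$ be the union of the spaces $\mathbb P(\ker FT_z)$ over regular $z$, and let $\mathcal Y$ be its Zariski closure. The set $\mathcal Y_0$ is the image of a projective bundle over an irreducible curve. Thus $\mathcal Y$ is irreducible, of dimension $r-1$ or $r$.

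Suppose its dimension is $r$. For generic $X_0\in\mathbb C^{n\times r}$, the space $\{X_0^\top w=0\}$ meets $\mathcal Y$ in $\deg\mathcal Y$ points, all in $\mathcal Y_0$. Each point comes from a root of
$$z\mapsto\det\begin{bmatrix}FT_z\\X_0^\top\end{bmatrix},$$
which is a nonzero polynomial of degree at most $n-r$. Two points cannot come from the same regular $z$, because the intersection would then contain a line. Hence $\deg\mathcal Y\le n-r$.

Let $P$ be the Chow form of $\mathcal Y$ [22]. It is a nonzero polynomial in $X\in\mathbb C^{n\times N}$, homogeneous of degree $\deg\mathcal Y$ in each column. It vanishes whenever $X^\top w=0$ for some $[w]\in\mathcal Y$. If instead $\dim\mathcal Y=r-1$, then $\mathcal Y$ is linear, and we take for $P$ an $r\times r$ minor of the restriction of $X^\top$ to that space. In both cases $\deg P\le nN$.

On $E$, a complex rank-one change of $X$ of norm at most $\eta$ makes $X^\top w'=0$, and so makes $P$ vanish. Lemma 3.2 gives
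$$\Pr[E]\le5nN\eta.\tag{2}$$

**2. Fixing $X$.** Suppose $d(X)\le\varepsilon$ and $\|X\|_F^2\le nN$. Let $(z,w)$ attain $d(X)$. Write $T_zV=U\Delta$ for the top $n-r$ singular triples, so $\Delta\succeq I$. Decompose
$$w=w_0+V\Delta^{-1}\rho_1,\qquad V^*w_0=0,\qquad\rho_0=T_zw_0 .$$
Then $U^*\rho_0=0$, $\ \|\rho_0\|^2+\|\rho_1\|^2\le\varepsilon^2$ and $\|w_0\|^2\ge1-\varepsilon^2$.

Almost surely $FU$ is invertible, so $z$ is regular. Define
$$\xi=(FU)^{-1}F\rho_0,\qquad w'=w_0-V\Delta^{-1}\xi,\qquad K=X^\top V\Delta^{-1}.$$
We have $FT_zw'=0$, $\ \|w'\|\ge\|w_0\|$, $\ X^\top w'=-K(\rho_1+\xi)$ and $\|K\|_F\le\|X\|_F$.

If $\rho_0\ne0$, the kernel of the Gaussian matrix $F[U\ \ \rho_0/\|\rho_0\|]$ is a uniformly random line. Thus $\xi$ has the law of $\|\rho_0\|\,g/g_0$, where $(g,g_0)$ is standard complex Gaussian. This is trivially true if $\rho_0=0$. By convexity,
$$\Pr\big[\|Kg\|\le\|X\|_F|g_0|\big]=\mathbb E\exp\big(-\|Kg\|^2/\|X\|_F^2\big)\ge e^{-1}.$$
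So with probability at least $e^{-1}$ we have $\|X^\top w'\|\le\sqrt2\,\varepsilon\|X\|_F$, and then $E$ holds.

**3. Conclusion.** The margin is invariant under scaling $X$, so it is independent of $\|X\|_F$. Also $\Pr[\|X\|_F^2\le nN]\ge1/2$. Step 2 and (2) yield
$$\Pr[d(X)\le\varepsilon]\le2e\Pr[E]\le10e\,nN\eta\le40(nN)^{3/2}\varepsilon.\qquad∎$$

### Proof (Theorem 3.3(ii)): Optimality

Use the system of §4.2. On the actuated blocks, $\|T_zw\|\ge\|w\|$. The same holds on the $j$th unactuated block unless $|z-3jM|<M+1$. These discs are disjoint, so Lemma 4.1 gives $\delta_1\ge1/3$.

First let $X$ be Gaussian. Let $X_j$ be the $2\times2$ submatrix of $X^\top$ on the first two coordinates of block $j$. Let $Y$ be the $2\times k$ submatrix on the first coordinates of the actuated blocks.

Fix $j$. Almost surely, $X_j$ has a least right singular vector proportional to $(1,t)$ for some $t\in\mathbb R$. Put $z=3jM+t$. Let $u=(1,t,t^2/M)$ in block $j$, and let $v_l=(1,z/M^3)$ in the $l$th actuated block. As $M\to\infty$, we have $X^\top[v_1\cdots v_k]\to Y$. For large $M$, choose $b$ of least norm such that $w=u+\sum_lb_lv_l$ satisfies $X^\top w=0$. Then
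$$\limsup_{M\to\infty}\|b\|\le\sqrt{1+t^2}\,\frac{\sigma_2(X_j)}{\sigma_2(Y)},\qquad\|T_zw\|=\|b\|+o(1),\qquad\|w\|\ge\sqrt{1+t^2}.$$
Consequently,
$$\limsup_{M\to\infty}d(X)\le\frac{\min_j\sigma_2(X_j)}{\sigma_2(Y)}.$$

The value $\sigma_2(X_j)$ is at most the distance from one column to the span of the other, which has the law of $|\mathcal N(0,1)|$. By independence, $\Pr[\min_j\sigma_2(X_j)<s]\ge c\min(1,ks)$. Independently, $\sigma_2(Y)\ge c\sqrt k$ with probability at least $1/2$. Fatou's lemma gives the claim for Gaussian $X$ and sufficiently large $M$.

For any other distribution, we may assume $X$ has rank two, since enlarging its span only increases the margin. The margin of $X$ for $(OAO^\top,OB)$ equals that of $O^\top X$ for $(A,B)$. For a Haar orthogonal $O$, the span of $O^\top X$ has the same law as a Gaussian span. Averaging over $O$ shows that some $O$ satisfies the bound. ∎

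### Proof (Lemma 3.4): Trace inequality

Write $\Gamma[x]=x^*\Gamma x$. The *index* of a Hermitian form is its number of positive eigenvalues.

**1. A stopping rule.** For a dyadic subsquare $Q$ of $S$, let $|Q|$ be its area. Let $\mathcal H_Q$ consist of the vectors supported on $\{j:z_j\in Q\}$. Let $\lambda_Q$ be the least integer power of two that is at least $\min_{\bar Q}\lambda$, and put $t_Q=3\lambda_Q|Q|$. Then $\lambda_Q\le2\lambda$ on $Q$, and $\lambda_Q$ does not decrease on passing to a child.

We define forms $\Gamma_Q$ on $\mathcal H_Q$, starting from $\Gamma_S=\Gamma$. Let $E_Q$ be the span of the eigenvectors of $\Gamma_Q$ with eigenvalue greater than $2t_Q$, and let $p_Q=\dim E_Q$. Replace each such eigenvalue by $-2t_Q$ to obtain $\Gamma'_Q$. The forms of the four children are the restrictions of $\Gamma'_Q$. Thus
$$\Gamma_Q\preceq\Gamma|_{\mathcal H_Q},\qquad\Gamma'_Q\preceq2t_QI.$$

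**2. Counting replacements.** Let $Q_1\supset\dots\supset Q_k$ be consecutive squares with the same value $\lambda_*$ of $\lambda_Q$. We claim that
$$p_{Q_1}+\dots+p_{Q_k}\le r.\tag{3}$$
On the external direct sum $\bigoplus_{l\ge i}\mathcal H_{Q_l}$, consider
$$\mathcal F_i(x_i,\dots,x_k)=\Gamma_{Q_i}[x_i+\dots+x_k]-\sum_{l\ge i}t_{Q_l}\|x_l\|^2 .$$
For scalars $x,y$ and $\gamma>2t>0$,
$$\gamma|x+y|^2-t|x|^2=(\gamma-t)\Big|x+\frac{\gamma y}{\gamma-t}\Big|^2-\frac{\gamma t}{\gamma-t}|y|^2,\qquad\frac{\gamma t}{\gamma-t}\le2t.$$
Restrict $x_i$ to $E_{Q_i}$ and apply this identity in an eigenbasis, with $y=x_{i+1}+\dots+x_k$. After an invertible triangular change of variables, $\mathcal F_i$ dominates the direct sum of a positive definite form on $E_{Q_i}$ and $\mathcal F_{i+1}$. By induction, the index of $\mathcal F_1$ is at least $\sum_lp_{Q_l}$.

For an upper bound, choose $\zeta\in\bar Q_k$ with $\lambda(\zeta)\le\lambda_*$. If $Q_s$ is the smallest square of the chain containing $z_j$, then
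$$|z_j-\zeta|^2\le2|Q_s|,\qquad\sum_{l\le s}|Q_l|^{-1}\le\tfrac43|Q_s|^{-1}.$$
Cauchy–Schwarz in each coordinate gives
$$\Big\|(Z-\zeta)\sum_lx_l\Big\|^2\le\frac83\sum_l|Q_l|\,\|x_l\|^2 .$$
Hence $\mathcal F_1(x_1,\dots,x_k)\le(\Gamma-\lambda(\zeta)|Z-\zeta|^2)[\sum_lx_l]$. The right side has index at most $r$, which proves (3).

Summing (3) over powers of two gives $\sum_{Q\ni\zeta}p_Q\lambda_Q\le4r\lambda(\zeta)$ for every $\zeta\in S$. Integrating,
$$\sum_Qp_Qt_Q\le12r\int_S\lambda.\tag{4}$$

**3. Accounting for the trace.** Restriction to the four children preserves the total trace. For $Q\ne S$, we have $\Gamma_Q\preceq2t_{\mathrm{parent}}I\preceq8t_QI$, so the replacement at $Q$ lowers the trace by at most $10p_Qt_Q$. At $S$, where $p_S\le r$, it lowers the trace by at most $r\max\{\lambda_{\max}(\Gamma),0\}+2p_St_S$.

The trace remaining after a generation is at most $2q\max t_Q$, the maximum being over that generation. This bound tends to zero. The lemma follows from (4). ∎

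### Proof (Lemma 3.5): Adapted covariance

Let $R=\|A\|+1$ and $\mathbb D=\{|z|\le R\}$. Outside $\mathbb D$, we have $\|T_zw\|\ge\|w\|$ for all $w$. Let $\mathcal W$ be the compact set of unit vectors with $\|T_zw\|\le\theta$ for some $z$, which necessarily lies in $\mathbb D$. If $\mathcal W$ is empty, take $\Sigma=0$. Put
$$\Lambda=\frac{1600\,r\log(1+16R^2)}{(1-\theta)^2}.$$

**1. Duality.** Suppose the compact convex set
$$\operatorname{conv}\{G_z:z\in\mathbb D\}-\Lambda\operatorname{conv}\{ww^*:w\in\mathcal W\}$$
misses the positive semidefinite cone. Separation then gives $\Sigma\succeq0$ with
$$\max_{z\in\mathbb D}\operatorname{tr}(\Sigma G_z)<\Lambda\min_{w\in\mathcal W}w^*\Sigma w.$$
Rescale so that the minimum is $1$. The system is real, so $\bar\Sigma$ satisfies the same bounds. Thus $\operatorname{Re}\Sigma$ proves the lemma.

It remains to exclude the alternative. In that case there are a matrix $W=[w_1\cdots w_q]$, points $z_j,\zeta_i\in\mathbb D$ and a finite probability vector $(\nu_i)$ with
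$$WW^*\preceq\sum_i\nu_iG_{\zeta_i},\qquad\|W\|_F^2=\Lambda,\qquad\|T_{z_j}w_j\|\le\theta\|w_j\|.$$
The first relation lets us factor $W=\sum_i\sqrt{\nu_i}\,G_{\zeta_i}^{1/2}K_i$ with $\sum_iK_i^*K_i\preceq I$. Let $Y$ have columns $T_{z_j}w_j$, and define
$$Z=\operatorname{diag}(z_j),\qquad\Gamma=W^*W-\theta^{-1}Y^*Y,\qquad h(\zeta)=\sum_i\frac{\nu_i}{1+|\zeta-\zeta_i|^2}.$$
Then $\operatorname{tr}\Gamma\ge(1-\theta)\Lambda$.

**2. Moving to a common spectral point.** Fix $\zeta\in\mathbb C$, and put $s_i=\zeta-\zeta_i$. For $x\in\mathbb C^q$, let $y=(\zeta-Z)x$ and $u_i=G_{\zeta_i}^{1/2}K_iy$. Then
$$\sum_i\big(\|u_i\|^2+\|T_{\zeta_i}u_i\|^2\big)\le\|y\|^2,\qquad T_\zeta Wx=Yx+\sum_i\sqrt{\nu_i}\,\iota u_i .$$
Define
$$v=Wx-\sum_i\sqrt{\nu_i}\,\frac{\bar s_i\,u_i}{1+|s_i|^2}.$$
Since $T_\zeta=T_{\zeta_i}+s_i\iota$,
$$T_\zeta v=Yx+\sum_i\sqrt{\nu_i}\,\frac{\iota u_i-\bar s_iT_{\zeta_i}u_i}{1+|s_i|^2}.$$
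By Cauchy–Schwarz, the sums in the last two displays each have norm at most $\sqrt{h(\zeta)}\,\|y\|$.

The vector $v$ depends linearly on $x$, and $\sigma_{n-r}(T_\zeta)\ge1$. Hence $\|v\|\le\|T_\zeta v\|$ for all $x$ in a subspace of codimension at most $r$. On that subspace,
$$\|Wx\|\le\|Yx\|+2\sqrt{h(\zeta)}\,\|y\|.$$
Using $(a+b)^2\le a^2/\theta+b^2/(1-\theta)$, we obtain there
$$\Gamma[x]\le\lambda(\zeta)\|(Z-\zeta)x\|^2,\qquad\text{where }\lambda=\frac{4h}{1-\theta}.\tag{5}$$
For $\zeta\notin\mathbb D$, inequality (5) holds for every $x$.

**3. Conclusion.** Take $S=[-2R,2R)^2$. Any point of $S$ is within $4R$ of any point of $\mathbb D$. Therefore $\int_Sh\le\pi\log(1+16R^2)$.

For $\zeta\in S\setminus\mathbb D$, (5) gives $\lambda_{\max}(\Gamma)\le16R^2\lambda(\zeta)$. This region has area at least $12R^2$, so averaging gives $\lambda_{\max}(\Gamma)\le2\int_S\lambda$. By (5), Lemma 3.4 applies and yields
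$$(1-\theta)\Lambda\le122\,r\int_S\lambda\le\frac{488\pi\,r\log(1+16R^2)}{1-\theta}.$$
Since $488\pi<1600$, this is a contradiction. ∎

### Proof (Theorem 3.6(i)): Sufficiency

We use Gordon's theorem [21] in the following form. Let $\mathcal S$ be a compact subset of the unit sphere of $\mathbb R^n$, with Gaussian width $\omega=\mathbb E\max_{s\in\mathcal S}g^\top s$. For a standard Gaussian $\Xi\in\mathbb R^{n\times N}$,
$$\mathbb E\min_{s\in\mathcal S}\|\Xi^\top s\|\ge\sqrt{N-1}-\omega.$$
If $\omega\le\sqrt{N-1}$, Gaussian concentration therefore gives
$$\Pr[\mathcal S\cap\ker\Xi^\top\ne\emptyset]\le\exp\big(-\tfrac12(\sqrt{N-1}-\omega)^2\big).\tag{6}$$

**1. A net.** Rescale so that $\delta_r=1$. After enlarging $C$, we may assume $\theta\ge1/(2\sqrt L)$. Put $\theta'=2\theta/(1+\theta)$. Then
$$\theta'\le2\theta,\qquad1-\theta'\ge(1-\theta)/2,\qquad\theta'-\theta\ge\theta(1-\theta)/2.$$
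The disc $|z|\le\|A\|+1$ has a $(\theta'-\theta)$-net $\mathcal Z$ with $\log|\mathcal Z|\le CL/(1-\theta)$. Take $\Sigma$ from Lemma 3.5 with parameter $\theta'$, and set $X=\Sigma^{1/2}\Xi$.

For $z\in\mathcal Z$, let $\mathcal S_z$ be the set of normalizations of the vectors $\Sigma^{1/2}\operatorname{Re}w$, where
$$\|w\|=1,\qquad\|T_zw\|\le\theta',\qquad\|\Sigma^{1/2}\operatorname{Re}w\|^2\ge1/2.$$
Suppose $d(X)<\theta$. Then some unit $w\in\ker X^\top$ has $\|T_zw\|\le\theta'$ at a point $z\in\mathcal Z$. Since $w^*\Sigma w\ge1$, either $w$ or $iw$ meets the third condition. Hence $\ker\Xi^\top$ meets $\mathcal S_z$.

**2. The width.** Let $H$ be the span of the last $r$ right singular vectors of $T_z$. For $w$ as above, write $w=w_0+w_1$ with $w_0\in H$ and $w_1\perp H$. Then $\|w_1\|\le\|T_zw_1\|\le\theta'$, so $\|G_z^{-1/2}w_1\|\le\sqrt2\,\theta'$.

Let $\Pi$ be the orthogonal projection onto the real space $\Sigma^{1/2}\operatorname{Re}H$, which has dimension at most $2r$. The map $I-\Pi$ annihilates $\Sigma^{1/2}\operatorname{Re}w_0$. So for $s\in\mathcal S_z$ and real $g$,
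$$g^\top s\le\|\Pi g\|+2\theta'\,\|G_z^{1/2}\Sigma^{1/2}(I-\Pi)g\|.$$
Taking expectations, the width of $\mathcal S_z$ is at most
$$\sqrt{2r}+2\theta'\sqrt{\operatorname{tr}(\Sigma G_z)}\le\sqrt{2r}+\frac{C\theta\sqrt{rL}}{1-\theta}.$$
For $N$ as in the theorem, (6) and a union bound over $\mathcal Z$ give $d(X)\ge\theta$ with probability at least $1-e^{-cN}$. ∎

### Proof (Theorem 3.6(ii)): Necessity

Use the system of §4.3, with $\kappa\sqrt r/10<\ell\le\kappa\sqrt r/5$. Then $n=\ell^2\ge\kappa r$ and $\|A\|\le\ell$. The singular values of $T_z$ are the distances from $z$ to the grid points $z_j$. A closed disc of radius $t$ contains at most $(2t+1)^2$ of these points. Hence
$$\delta_r\ge(\sqrt{r+1}-1)/2>\sqrt r/5,\qquad\|A\|/\delta_r\le\kappa .$$

**1. A matrix of low rank.** If $D_N\ge\theta\delta_r$, some design has $d(X)\ge\varepsilon:=\theta\sqrt r/5$. Work in an orthonormal eigenbasis of $A^\top$. For each $i$ and each $w\in\ker X^\top$,
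$$\varepsilon^2|w_i|^2\le\sum_{j\ne i}|z_i-z_j|^2|w_j|^2 .$$
By the Riesz representation theorem, there are numbers $K_{ij}$ such that $w_i+\sum_{j\ne i}K_{ij}w_j=0$ on $\ker X^\top$ and
$$\sum_{j\ne i}\frac{|K_{ij}|^2}{|z_i-z_j|^2}\le\varepsilon^{-2}.\tag{7}$$
Set $K_{ii}=1$. The matrix $K$ annihilates $\ker X^\top$, so its rank is at most $N$.

**2. Every scale contributes.** Consider a dyadic subsquare of the grid with $4^h\ge2N$ points. Its principal submatrix $K_Q$ satisfies $|\operatorname{tr}K_Q|^2\le N\|K_Q\|_F^2$. The squared moduli of its off-diagonal entries therefore sum to at least
$$16^h/N-4^h\ge16^h/(2N).$$
Multiply by $4^{-h}$ and sum over all such squares. Each scale contributes at least $n/(2N)$, and there are at least $\log_4(n/2N)$ scales.

A pair $i\ne j$ lies in a common square at scale $h$ only if $|z_i-z_j|^2\le2\cdot4^h$. Its total weight is thus at most $\frac83|z_i-z_j|^{-2}$. By (7),
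$$\frac n{2N}\log_4\frac n{2N}\le\frac{8n}{3\varepsilon^2},\qquad\text{and so}\qquad N\ge\frac{\theta^2r}{200}\log\frac n{2N}\quad\text{when }2N\le n.$$
If $2N\le\sqrt{nr}$, the last logarithm is at least $\frac12\log\kappa$, which proves the claim. Otherwise $N>r\sqrt\kappa/2$, which is stronger. ∎
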